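# C¹ barriers and a classical Bellman equation for scalar convex singular mean-field control with regime switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon mean-field control of a scalar regime-switching diffusion by a regular control and a one-sided singular control. The dynamics are linear in the state and its mean, and the volatility is a positive constant. The costs are smooth displacement convex functionals of the law, and the running cost is strongly convex up to translations. We prove that every optimal singular control reflects the state at one barrier per regime. The barriers and the expected cumulative intervention are continuously differentiable inside the time interval. Neither a short horizon nor monotonicity in time is assumed. Under further conditions which give existence and uniqueness of the optimal control, the value function is a classical solution of the Bellman variational inequality on the Wasserstein space, and the associated law-dependent Skorokhod problem has exactly one solution. As an application, we obtain the optimal policy in a regime-switching inter-bank borrowing and lending model with transaction costs.

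## 1 Introduction

When intervention has a proportional cost, one expects the controller to wait until the state reaches a barrier and then to act just enough to keep it from crossing. For a single agent this picture is classical [14, 19]. In a mean-field problem the barrier moves the population, and the population moves the barrier. It is then unclear whether the barrier is regular, or even whether a positive fraction of the agents may intervene at the same instant.

The maximum principle for singular controls [2, 4] has been extended to mean-field systems (see, for example, [13]), and by Ganet Somé and Korveh [10] to mean-field systems with regime switching. The latter paper is our starting point. It introduces a version of the inter-bank model of Carmona, Fouque and Sun [6] with regimes and transaction costs, and expresses the optimal lending rate through an adjoint process. The singular control is described only by a complementarity condition, and its existence and form are left open.

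Dynamic programming leads instead to a variational inequality on a space of measures. For regular controls, classical solutions on such spaces are well understood under convexity [7]. For singular controls, Guo, Pham and Wei [11] and Denkert and Horst [9] connect the variational inequality to the value function under smoothness hypotheses. To our knowledge, such smoothness has only been checked in explicitly solvable examples.

The closest work is that of Amato, Cannerozzi and Ferrari [1]. They identify two obstacles to dynamic programming: regularity on the space of measures, and an infinite-dimensional Skorokhod problem. They avoid both through an auxiliary game (compare [12]). For the mean-field monotone follower with strategic complementarities, they obtain a continuous nonincreasing barrier characterised by an integral equation. That model has one regime, no regular control and no mean-field term in the dynamics. A stationary model is solved in [5].

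In the present paper we overcome both obstacles for scalar problems with linear dynamics, constant volatility, a one-sided singular control and smooth convex costs (Assumption 2.2). Regimes, a regular control, a mean-field drift and general dependence of the costs on the law are allowed. There is no common noise.

* Theorem 3.1 shows that optimal controls reflect at barriers which are $C^1$ inside the time interval. The expected intervention is also $C^1$ there, although each agent acts singularly. For one regime and smooth linear-quadratic data, both are $C^\infty$.
* Theorem 3.2 adds conditions giving existence and uniqueness. It shows that the value function solves the Bellman equation classically, with smooth fit, and that the law-dependent Skorokhod problem is uniquely solvable.

The main difficulty is circular. Results on Lipschitz stopping boundaries such as [8] need data which are regular in time. Our data depend on the expected intervention, which a priori is only nondecreasing. We break the circle by comparing the optimal system with a time-changed copy of itself, in the spirit of the duality estimates of [17]. A sliding comparison, a Brownian estimate of the type studied in [20], and the hodograph transform [15] then raise the regularity. The link with optimal stopping goes back to [14], and the variation by mixtures of laws appears in [12].

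Section 2 describes the model. Section 3 contains the main results and their proofs. Section 4 treats the inter-bank problem, and Section 5 concludes. The auxiliary lemmas are proved in Appendix A.

## 2 The singular mean-field model and the control problem

Fix $0\le t_0<T$ and a filtered probability space satisfying the usual conditions. It carries a Markov chain $\alpha$ on $\mathcal S=\{1,\dots,D\}$ with generator $\mathcal G=[\zeta_{ij}]$, where $\zeta_{ij}>0$ for $i\ne j$, and a Brownian motion $B$. Both are understood relative to the filtration $(\mathcal F_t)$. The initial state $X_{t_0-}$ belongs to $L^2(\mathcal F_{t_0})$, and $B$ is independent of $(X_{t_0-},\alpha)$.

**Definition 2.1.** An admissible control is a pair $(v,\eta)$, where $v$ is progressively measurable with $\mathbb E\int_{t_0}^Tv_t^2dt<\infty$, and $\eta$ is adapted, nondecreasing and right-continuous with $\eta_{t_0-}=0$ and $\mathbb E\eta_T^2<\infty$.

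The state satisfies
$$dX_t=\big(A_{\alpha_t}(t)X_t+\bar A_{\alpha_t}(t)m(t)+b_{\alpha_t}(t)v_t\big)dt+\sigma\,dB_t-d\eta_t. \tag{2.1}$$
Here and below,
$$m(t)=\mathbb EX_t,\qquad \mu_t=\mathcal L(X_t,\alpha_t),\qquad N(t)=\mathbb E\eta_t .$$
We minimise
$$J(v,\eta)=\int_{t_0}^T\Big(\tfrac12\mathbb Ev_t^2+F(t,\mu_t)\Big)dt+H(\mu_T)+\mathbb E\int_{[t_0,T]}k_{\alpha_t}(t)\,d\eta_t. \tag{2.2}$$
The arguments $t$ and $\alpha_t$ of the coefficients will often be omitted.

Let $\mathcal P_2$ be the quadratic Wasserstein space over $\mathbb R\times\mathcal S$. We also use the weaker distance
$$d(\mu,\nu)=\sup\Big\{\int\varphi\,d(\mu-\nu):\ |\varphi(0,i)|,\ |\varphi_x|,\ |\varphi_{xx}|\le1\Big\}.$$
A linear derivative of $H$ is a function $H^\flat(x,i,\mu)$ such that
$$H(\nu)-H(\mu)=\int_0^1\!\!\int H^\flat\big(\cdot,\mu+s(\nu-\mu)\big)\,d(\nu-\mu)\,ds .$$
We write $\phi=\partial_xF^\flat$ and $\psi=\partial_xH^\flat$.

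**Assumption 2.2.**

**(C1)** $\sigma>0$, the functions $A_i,\bar A_i,b_i$ belong to $C^1[0,T]$, and $0<k_i\in C^2[0,T]$.

**(C2)** $F,\partial_tF,H,F^\flat,H^\flat$ exist and are jointly continuous. On each bounded subset of $\mathcal P_2$ there is a constant $C$ such that:
* $|F|+|\partial_tF|+|H|\le C$ and $|F^\flat|+|H^\flat|\le C(1+x^2)$;
* $\phi,\phi_x,\psi$ are $C(1+|x|)$-Lipschitz in $(t,\mu)$ for the distance $|t-s|+d(\mu,\nu)$;
* $\phi_x$ is $C$-Lipschitz in $x$.

**(C3)** There are $0<q\le K$ with $q\le\phi_x\le K$ and $0\le\psi_x\le K$. Whenever $(X,\iota)\sim\mu$ and $(X',\iota)\sim\mu'$,
$$\mathbb E\big[(\phi(t,X',\iota,\mu')-\phi(t,X,\iota,\mu))(X'-X)\big]\ge q\operatorname{Var}(X'-X). \tag{2.3}$$
The same expression with $\psi$ in place of $\phi$ is nonnegative.

**(C4)** $F,H\ge0$, $\psi_x\ge q$, and $\psi$ satisfies (2.3). Moreover, one of the following holds:
* $X\mapsto H(\mathcal L(X,\iota))$ is strictly convex on $L^2$ for every $\iota$;
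* $\bar A=-A$, and $F,H$ are invariant under translations in $x$.

Condition (C3) is a form of displacement convexity. It allows costs, such as the variance, which are flat in the direction of the mean.

## 3 Main results and proofs

The adjoint process of an admissible control is the square integrable càdlàg solution of
$$p_t=\mathbb E\Big[\psi(X_T,\alpha_T,\mu_T)+\int_t^T\big(\phi(s,X_s,\alpha_s,\mu_s)+Ap_s+\lambda(s)\big)ds\,\Big|\,\mathcal F_t\Big],\qquad\lambda(t)=\mathbb E[\bar Ap_t]. \tag{3.1}$$
Put
$$\ell_i(t,x)=\phi(t,x,i,\mu_t)+\lambda(t),\qquad \psi_i(x)=\psi(x,i,\mu_T). \tag{3.2}$$
We shall represent $p$ through the obstacle system
$$\begin{gathered}\min\Big\{\partial_tw_i+\tfrac{\sigma^2}2\partial_{xx}w_i+\mathfrak b_i\,\partial_xw_i+A_iw_i+(\mathcal Gw)_i+\ell_i,\ \ k_i-w_i\Big\}=0,\\ \mathfrak b_i=A_ix+\bar A_im-b_i^2w_i,\qquad w_i(T,\cdot)=\psi_i\wedge k_i(T).\end{gathered} \tag{3.3}$$
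For $t<T$, the barrier in regime $i$ is $g_i(t)=\inf\{x:w_i(t,x)=k_i(t)\}$. The reflected process is defined by
$$X_t=Z_t-\eta_t,\qquad dZ_t=\mathfrak b_{\alpha_t}(t,X_t)\,dt+\sigma\,dB_t,\qquad \eta_t=\sup_{t_0\le s\le t}\big(Z_s-g_{\alpha_s}(s)\big)^+, \tag{3.4}$$
with $Z_{t_0}=X_{t_0-}$.

### 3.1 Main results

**Theorem 3.1 (Optimal policy and regularity of the barriers).** *Assume (C1)–(C3), and let $(v,\eta)$ be optimal. Then (3.3) has a continuous solution $w$, nondecreasing and Lipschitz in $x$ and of class $W^{1,2}_{r,\rm loc}$ for every $r<\infty$, with the following properties.*

*(i) On $[t_0,T)$ the barriers are finite, $v_t=-b_{\alpha_t}w_{\alpha_t}(t,X_t)$, and $(X,\eta)$ is given by (3.4).*

*(ii) The functions $g_1,\dots,g_D$ and $N$ belong to $C^{1,\gamma}_{\rm loc}(t_0,T)$ for every $\gamma<1/2$. In particular, on $(t_0,T)$ the control $\eta$ can jump only when the regime changes.*

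*(iii) For $t\in(t_0,T)$, the measure $\mu_t(dx,i)$ has a density $\pi_i(t,x)$ which is continuous on $\{x\le g_i(t)\}$. The tails $\Pi_i(t,x)=\mathbb P(X_t>x,\alpha_t=i)$ vanish for $x\ge g_i(t)$ and satisfy*
$$\partial_t\Pi_i=\tfrac{\sigma^2}2\partial_{xx}\Pi_i-\mathfrak b_i\,\partial_x\Pi_i+\sum_j\zeta_{ji}\Pi_j,\qquad x<g_i(t). \tag{3.5}$$
*Moreover,*
$$N'(t)=\frac{\sigma^2}2\sum_i\pi_i(t,g_i(t))+\sum_{i\ne j}\zeta_{ij}\int(x-g_j(t))^+\pi_i(t,x)\,dx>0. \tag{3.6}$$

*(iv) Suppose that $D=1$, that $\phi=q_1(t)x+q_2(t)\int x\,d\mu$, and that $A,\bar A,b,k,q_1,q_2$ are $C^\infty$. Then $g_1$ and $N$ are $C^\infty$ on $(t_0,T)$.*

*If (C4) also holds, there is exactly one optimal control.*

Let $\mathcal V(t_0,\mu)$ be the minimal cost when $(X_{t_0-},\alpha_{t_0})$ has law $\mu$.

**Theorem 3.2 (Bellman equation and Skorokhod problem).** *Assume (C1)–(C4).*

*(i) On $[0,T)\times\mathcal P_2$, the function $\mathcal V$ is continuous and has a continuous time derivative. It has a linear derivative $U(t,x,i,\mu)$ such that $U$, $W:=U_x$ and $W_x$ are jointly continuous. We have $W\le k$, and*
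$$W(t,x,i,\mu)=k_i(t)\iff x\ge\Gamma_i(t,\mu)$$
*for finite lower semicontinuous functions $\Gamma_i$. In particular $W_x=0$ at $x=\Gamma_i$ (smooth fit).*

*(ii) Write $\bar\mu=\int x\,d\mu$ and*
$$\mathbb H(t,\mu)=F(t,\mu)+\int\Big[\tfrac{\sigma^2}2W_x+(A_ix+\bar A_i\bar\mu)W-\tfrac12b_i^2W^2+\mathcal GU\Big]d\mu .$$
*Then, at every $(t,\mu)\in[0,T)\times\mathcal P_2$,*
$$\min\Big\{\partial_t\mathcal V+\mathbb H,\ \ \mu\text{-}\operatorname{ess\,inf}\,(k-W)\Big\}=0. \tag{3.7}$$
*More precisely, $\partial_t\mathcal V+\mathbb H=0$ whenever $\mu$ is carried by $\{x\le\Gamma_i(t,\mu)\}$.*

*(iii) For every initial condition, equation (2.1) on $[t_0,T)$, together with*
$$v_t=-b\,W(t,X_t,\alpha_t,\mu_t),\qquad X_t\le\Gamma_{\alpha_t}(t,\mu_t),\qquad\int_{[t_0,T)}\mathbf 1_{\{X_t<\Gamma_{\alpha_t}(t,\mu_t)\}}\,d\eta_t=0, \tag{3.8}$$
*has exactly one adapted càdlàg solution with $\eta$ nondecreasing, $\eta_{t_0-}=0$, and $\mathbb E[\sup_{s\le t}X_s^2+\eta_t^2]<\infty$ for $t<T$. This solution is the optimal process.*

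**Remark 3.3.** The proof of Theorem 3.1 improves the regularity of $N$ in stages: from monotone to $H^1$, then to Lipschitz, then to $C^1$. Theorem 3.2 follows from the feedback form in Theorem 3.1(i) and its continuous dependence on the initial condition.

We now state the auxiliary results. Their proofs are in Appendix A.

**Lemma 3.4.** *Assume (C1)–(C3). An admissible control is optimal if and only if*
$$v=-bp,\qquad p\le k,\qquad\int_{[t_0,T]}(k-p)\,d\eta=0. \tag{3.9}$$
*In that case any admissible $(v',\eta')$, started from any $X'_{t_0-}\in L^2(\mathcal F_{t_0})$, has a cost $J'$ satisfying*
$$J'-J\ge\mathbb E\big[p_{t_0}(X'_{t_0-}-X_{t_0-})\big]+\frac12\int_{t_0}^T\big(\mathbb E|v'_t-v_t|^2+q\operatorname{Var}(X'_t-X_t)\big)dt. \tag{3.10}$$
*Under (C4), the term $\frac q2\operatorname{Var}(X'_T-X_T)$ may be added on the right. There is then exactly one optimal control, and the $L^2$ norms of $v$ and $\eta_T$ are bounded for initial laws in bounded sets.*

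Call $(m,\ell,\psi)$ an *environment* if these functions are Borel, $m$ and $\ell_i(\cdot,0)$ are bounded, $q\le\partial_x\ell_i\le K$, $0\le\psi_i'\le K$, and
$$g_i(T):=\sup\{x:\psi_i(x)\le k_i(T)\}\in(-\infty,\infty].$$
Write $\|f\|_*=\sup_{x,i}|f_i(x)|/(1+|x|)$. In the next two lemmas, the constants depend only on bounds for the coefficients and the environment, including a lower bound for $g_i(T)$.

**Lemma 3.5.** *To each environment there corresponds a continuous solution $w$ of (3.3), defined by (A.1) below, with these properties.*

*(a) $0\le w_x\le C$, $\|w(t)\|_*\le C$, and $w_i\in W^{1,2}_{r,\rm loc}([t_0,T)\times\mathbb R)$ for all $r<\infty$, with uniform local bounds.*

*(b) On $[t_0,T)$ the barriers are lower semicontinuous, and $-C\le g_i(t)\le C/(T-t)$.*

*(c) If $\delta$ denotes the difference between two sets of coefficients and environments, then*
$$\sup_t\|\delta w\|_*\le C\Big(\int_{t_0}^T\big(\|\delta\ell\|_*+|\delta(\bar Am)|+|\delta A|+|\delta(b^2)|\big)dt+\|\delta\psi\|_*+\|\delta k\|_\infty+|\delta\sigma|+|\delta\mathcal G|\Big).$$

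**Lemma 3.6.** *For each environment, (3.4) has a pathwise unique solution on $[t_0,T]$, and*
$$\sup_t|X_t|+\eta_T\le C\big(1+|X_{t_0-}|+\sup_t|B_t-B_{t_0}|\big). \tag{3.11}$$
*The measure $d\eta$ is carried by $\{X_t=g_{\alpha_t}(t)\}$. The process $p_t=w_{\alpha_t}(t,X_t)$ satisfies $p\le k$ and $\int(k-p)\,d\eta=0$, and*
$$dp_t=-\big(Ap_t+\ell_{\alpha_t}(t,X_t)\big)dt+dM_t,\qquad p_T=\psi_{\alpha_T}(X_T),$$
*where $M$ is a square integrable martingale. The map $t\mapsto\mathbb E[\bar Ap_t]$ is Lipschitz.*

**Lemma 3.7.** *Let $\hat B$ be a Brownian motion started at zero, and let $f\ge0$ be nondecreasing on $[0,\delta_0]$. For $r>0$ and $0<\delta\le\delta_0$,*
$$\mathbb P\big(\hat B_u\ge-r-f(u)\text{ for all }u\le\delta\big)\le C\,(r/\sqrt\delta)^{\gamma}.$$
*Here $\gamma=1/2$ if $f(u)=o(\sqrt u)$ as $u\to0$, and $\gamma=1$ if $f(u)=O(u^{3/4})$.*

For the last lemma assume (C4), and take the environment (3.2) of the optimal control from $(t_0,\mu)$. Choose $x_*$ below all the barriers and set
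$$V_i(t,x)=c_i(t)+\int_{x_*}^xw_i(t,y)\,dy .$$
Here $c$ solves the linear differential system, with $c_i(T)=H^\flat(x_*,i,\mu_T)$, which makes
$$\partial_tV_i+\tfrac{\sigma^2}2\partial_xw_i+(A_ix+\bar A_im)w_i-\tfrac12b_i^2w_i^2+(\mathcal GV)_i+F^\flat(t,x,i,\mu_t)+\lambda x=0 \tag{3.12}$$
hold at $x=x_*$. The $x$-derivative of the left side is the first entry in (3.3). Hence (3.12) holds for all $x\le g_i(t)$, and $V$ does not depend on $x_*$. Define
$$U(t_0,x,i,\mu)=V_i(t_0,x),\qquad\Gamma_i(t_0,\mu)=g_i(t_0).$$

**Lemma 3.8.** *Under (C1)–(C4), the functions $\mathcal V,\partial_t\mathcal V,U,U_x,U_{xx}$ exist and are jointly continuous for $t<T$.*

### 3.2 Proofs of the main results

We use the standard linear parabolic theory [16]: the maximum principle and Hopf's lemma for strong solutions, and interior and boundary $W^{1,2}_r$ and Schauder estimates. We write $\mathsf H^l$ for the parabolic Hölder space of order $l$ in space and $l/2$ in time. By Lemma 3.5(a), $w_x\in\mathsf H^l_{\rm loc}$ for every $l<1$.

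**Proof of Theorem 3.1.** The last assertion is part of Lemma 3.4.

*Step 1: feedback form.* Every regime has positive probability at time $T$, and $p_T\le k$. Hence (3.2) defines an environment. Let $(X',\eta',p')$ be given by Lemma 3.6, and let $\delta$ denote its difference from $(X,\eta,p)$.

Both triples satisfy the last two conditions of (3.9), so $\delta p\,d\delta\eta\ge0$. The process $\delta X$ has finite variation, and the product rule gives
$$0\le\mathbb E[\delta p_T\,\delta X_T]\le-\mathbb E\int_{t_0}^T\big(b^2(\delta p)^2+q(\delta X)^2\big)dt .$$
Thus $\delta X=0$ on $[t_0,T)$ and $\delta p_T=0$. It follows that $\delta p=0$, which proves (i).

*Step 2: $w$ is locally Lipschitz in time.* By Lemma 3.6, $\lambda$ is Lipschitz. By Itô's formula, $m+N$ is Lipschitz and
$$d(\mu_s,\mu_t)\le C\big(|t-s|+|N(t)-N(s)|\big). \tag{3.13}$$

Let $\theta\in[\frac12,1]$ and $t'=T-\theta(T-t)$. The function $(t,x)\mapsto w(t',x)$ is the solution associated with $\sqrt\theta\sigma$, $\theta\mathcal G$ and the data $\theta A,\theta\bar Am,\theta b^2,\theta\ell,k$ evaluated at $t'$. Since $N$ is monotone and bounded, $\int|N(t')-N(t)|\,dt\le C(1-\theta)$. Lemma 3.5(c) therefore yields
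$$\|w(t+h)-w(t)\|_*\le\frac{Ch}{T-t},\qquad0\le h\le\frac{T-t}2. \tag{3.14}$$

From now on $I$ is an arbitrary compact subinterval of $(t_0,T)$, and constants may depend on $I$.

*Step 3: $N$ belongs to $H^1(I)$.* Choose $[s_1,s_2]\subset(t_0,T)$ and $\chi\in C_c^\infty(s_1,s_2)$ with $\chi=1$ on $I$. For small $h>0$ put $\tau(t)=t+h\chi(t)$. Let $\tilde X$ start from $X_{s_1}$ and solve
$$d\tilde X_t=\tau'\,\mathfrak b_{\alpha_t}(\tau,\tilde X_t)\,dt+\sigma\sqrt{\tau'}\,dB_t-d\tilde\eta_t,$$
with reflection at $g_{\alpha_t}(\tau(t))$. Let $\tilde\mu_t$ be the law of $(\tilde X_t,\alpha_t)$.

Consider the density
$$\mathcal D=\exp\Big(\int_{s_1}^{s_2}(\tau'-1)\,\zeta_{\alpha_t\alpha_t}\,dt\Big)\prod_{t:\,\alpha_t\ne\alpha_{t-}}\tau'(t),\qquad\text{for which }\|\mathcal D-1\|_2\le Ch .$$
Under $\mathcal D\,\mathbb P$ the chain has generator $\tau'\mathcal G$. By pathwise uniqueness, $(\tilde X_t,\alpha_t)$ then has law $\mu_{\tau(t)}$. Set
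$$\tilde p_t=w_{\alpha_t}(\tau,\tilde X_t)+k_{\alpha_t}(t)-k_{\alpha_t}(\tau).$$
The Cauchy–Schwarz inequality gives
$$d(\tilde\mu_t,\mu_{\tau(t)})+|\mathbb E\tilde X_t-m(\tau(t))|+|\mathbb E[\bar A\tilde p_t]-\lambda(\tau(t))|\le Ch. \tag{3.15}$$

Apply Itô's formula under $\mathbb P$, as in the proof of Lemma 3.6. The drift of $w_{\alpha_t}(\tau,\tilde X_t)$ is $-\tau'(Aw+\ell)+(1-\tau')\mathcal Gw$, evaluated at $(\tau,\tilde X_t,\alpha_t)$. Let $O(h)$ denote terms bounded by $Ch$ in $L^2$, uniformly in $t$. By (3.15) and (C2),
$$\begin{aligned}d\tilde X&=\big(A\tilde X+\bar A\,\mathbb E\tilde X-b^2\tilde p+O(h)\big)dt+\sigma\,dB+dS-d\tilde\eta,\\ d\tilde p&=-\big(A\tilde p+\mathbb E[\bar A\tilde p]+\phi(t,\tilde X,\alpha,\tilde\mu_t)+O(h)\big)dt+d\tilde M,\end{aligned}$$
where $S_t=\sigma\int_{s_1}^t(\sqrt{\tau'}-1)\,dB$. Integration by parts shows that $|S|\le Ch\sup|B-B_{s_1}|$. Also $\tilde p\le k$, with equality $d\tilde\eta$-almost everywhere. So $(\tilde X,\tilde p)$ solves the optimality system up to errors of order $h$.

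Put $\Delta=\tilde X-X$ and $P=\tilde p-p$. Then $P\,d(\tilde\eta-\eta)\ge0$. By (3.14), (C2) and (C3), both $P_t$ and the difference of the two $\phi$ terms have $L^2$ norm at most $C(\|\Delta_t\|_2+h)$.

Apply the product rule to $P$ and the finite variation process $\Delta-S$. The terms in $A$ and $\bar A$ cancel, up to errors involving $S$, and (2.3) gives
$$\mathbb E\big[P_{s_2}(\Delta_{s_2}-S_{s_2})\big]\le\int_{s_1}^{s_2}\big(-q\operatorname{Var}\Delta_t+Ch\|\Delta_t\|_2+Ch^2\big)dt. \tag{3.16}$$
Since $\tau(s_2)=s_2$ and $0\le w_x\le C$, we have $P_{s_2}\Delta_{s_2}\ge P_{s_2}^2/C$. The left side of (3.16) is therefore at least $-Ch^2$.

It remains to control the mean of $\Delta$. For this we use the agents who stay far from the barriers. Let
$$\Omega_0=\Big\{-r_2\le X_{s_1}\le-r_1,\ \sup_{[s_1,s_2]}|B-B_{s_1}|\le1\Big\}.$$
The unreflected flows have $x$-derivatives bounded below by a positive constant, and the barriers are bounded below. So, for $r_1$ large, neither process is reflected during $[s_1,s_2]$ on $\Omega_0$.

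The process $X$ lies below the unreflected diffusion started at $t_0$, whose law at time $s_1$ has full support. Hence $\mathbb P(\Omega_0)>0$ for $r_2$ large. The event $\Omega_0$ does not depend on $h$.

On $\Omega_0$, Gronwall's lemma and (3.14) give
$$|\Delta_t|\le Ch+C\int_{s_1}^{s_2}|m\circ\tau-m|\le Ch,$$
because $m$ has bounded variation. Consequently
$$\operatorname{Var}\Delta_t\ge\mathbb P(\Omega_0)\big((|\mathbb E\Delta_t|-Ch)^+\big)^2,\qquad\text{so}\qquad\|\Delta_t\|_2^2\le C\operatorname{Var}\Delta_t+Ch^2 .$$
Inserting this in (3.16) gives $\int\|\Delta_t\|_2^2\,dt\le Ch^2$. By (3.15),
$$\int_I|m(t+h)-m(t)|^2dt\le Ch^2 .$$
Thus the right-continuous functions $m$ and $N$ belong to $H^1_{\rm loc}(t_0,T)$. In particular, $N(t+h)-N(t)=o(\sqrt h)$ uniformly on $I$.

*Step 4: the barriers inherit the modulus of $N$.* Fix $i$, drop it from the notation where convenient, and put $z=k_i-w_i\ge0$. Define
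$$\mathcal P=\partial_t+\tfrac{\sigma^2}2\partial_{xx}+\mathfrak b\,\partial_x+A+\zeta_{ii},\qquad\Phi=k'+(A+\zeta_{ii})k+\sum_{j\ne i}\zeta_{ij}w_j+\ell .$$
Then $\mathcal Pz\le\Phi$, with equality where $z>0$. Moreover $\Phi_x\ge q$ and $-C\le z_x\le0$.

Fix $\delta>0$ such that the closed $3\delta$-neighbourhood $I'$ of $I$ lies in $(t_0,T)$. Let
$$\omega(u)=u+\sup\{|N(t)-N(s)|:s,t\in I',\ |t-s|\le u\}.$$
Take $t_1\in I$ and $|h|\le\delta$, and write $x_1=g(t_1)$ and $\omega=\omega(|h|)$. We work on the rectangle $[t_1,t_1+\delta]\times[x_1-1,x_1+1]$. By (3.13) and (3.14), a time shift by $h$ changes $\mathfrak b$, $A$ and $\Phi$ there by at most $C\omega$.

Let $L$ be the Lipschitz constant of $\mathfrak b$ in $x$. For a constant $\Lambda$ to be chosen, set
$$\vartheta(t)=\Lambda\omega\,e^{L(t_1+\delta-t)},\qquad\tilde z(t,x)=z(t+h,x+\vartheta(t)).$$
Where $\tilde z>0$,
$$\mathcal P\tilde z=\Phi(t+h,x+\vartheta)+\big[\vartheta'+\mathfrak b(t,x)-\mathfrak b(t+h,x+\vartheta)\big]\tilde z_x+\big(A(t)-A(t+h)\big)\tilde z .$$
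The square bracket is at most $C\omega$. Hence $\mathcal P(\tilde z-z)\ge(q\Lambda-C)\omega$ on $\{\tilde z>0\}$, with $C$ independent of $\Lambda$.

By (3.14) and monotonicity in $x$, we have $\tilde z-z\le C_1|h|$. Thus
$$\Theta=C_1|h|\big((t-t_1)/\delta+(x-x_1)^2\big)$$
dominates $\tilde z-z$ on the top and the sides of the rectangle. Also $\mathcal P\Theta\le C|h|$. For $\Lambda$ large, the maximum principle on $\{\tilde z-z>\Theta\}$ gives $\tilde z-z\le\Theta$.

At $(t_1,x_1)$ this says that $g(t_1+h)\le g(t_1)+\vartheta(t_1)$. Since $h$ may have either sign,
$$|g_i(t)-g_i(s)|\le C\omega(|t-s|),\qquad s,t\in I. \tag{3.17}$$

*Step 5: $N$ and the barriers are locally Lipschitz.* We use (3.17) on a slightly larger interval, and keep the notation $\omega$. Let $R_t=g_{\alpha_t}(t)-X_t$. Let $\bar g$ exceed all the barriers on the larger interval by at least one, and choose $C_2$ with $\mathfrak b\le C_2(\bar g-x)$ for $x\le\bar g-1$. For $t\in I$, the product rule for $e^{C_2(s-t)}(\bar g-X_s)$ gives
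$$\sigma\int_{t-u}^te^{C_2(s-t)}dB_s\ge e^{-C_2u}(\bar g-X_{t-u})-(\bar g-X_t).$$
If $R_t\le r$ and there is no switch in $(t-u,t]$, the right side is at least $-r-C\omega(u)$. As a process in $u$, the left side is a Brownian motion run with a deterministic clock comparable to $u$. It is independent of $\alpha$.

Let $\delta_*$ be the time since the last switch, capped at a small constant. Since $\mathbb P(\delta_*\le u)\le Cu$, we have $\mathbb E\delta_*^{-1/2}\le C$. Conditioning on $\alpha$ and applying Lemma 3.7, we obtain
$$\mathbb P(R_t\le r)\le Cr^\gamma,\qquad t\in I. \tag{3.18}$$
By Step 3, this holds with $\gamma=1/2$.

Put $Y=C\omega(h)+\sigma\sup_{u\le h}|B_{t+u}-B_t|$, which is independent of $(R_t,\alpha)$. By (3.4),
$$\eta_{t+h}-\eta_t\le(Y-R_t)^++\int_t^{t+h}|\mathfrak b|\,ds+(C+Y)\mathbf 1_{\{\text{a switch in }(t,t+h]\}}.$$
Taking expectations and using (3.18),
$$N(t+h)-N(t)\le C\,\mathbb EY^{1+\gamma}+Ch\le Ch^{(1+\gamma)/2}.$$
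Since $I$ is arbitrary, $\omega(u)=O(u^{3/4})$. We may now repeat the argument with $\gamma=1$. It shows that $N$ is locally Lipschitz, and by (3.17) so are the barriers.

*Step 6: the barriers are $C^{1,\gamma}$.* The function $\varsigma=\partial_xw_i\ge0$ vanishes on the barrier. For $x<g(t)$ it satisfies
$$\varsigma_t+\tfrac{\sigma^2}2\varsigma_{xx}+\mathfrak b\,\varsigma_x=-\Sigma,\qquad\Sigma=\phi_x+(2A+\zeta_{ii}-b^2\varsigma)\varsigma+\sum_{j\ne i}\zeta_{ij}\partial_xw_j .$$
Here $\Sigma\in\mathsf H^l_{\rm loc}$ for all $l<1$, and $\Sigma\ge q/2$ near the barrier.

The change of variable $x\mapsto x-g(t)$ only adds the bounded drift $-g'$. In the new variable, $\varsigma$ is therefore of class $W^{1,2}_r$ up to the boundary for all $r$, and $\varsigma_x\in\mathsf H^l$ up to the boundary. By Hopf's lemma, $\varsigma_x<0$ there.

The equation $\mathcal Pz=\Phi$ now shows that $z_t$ is continuous up to the barrier. Since $z=z_x=0$ on this Lipschitz curve, $z_t=0$ on it as well. Hence
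$$\Phi(t,g(t))=-\tfrac{\sigma^2}2\varsigma_x(t,g(t))>0 .$$

For small $y\ge0$, define $\Xi(t,y)\le g(t)$ near the barrier by $\varsigma(t,\Xi(t,y))=y$. Then $\Xi(t,0)=g(t)$ and
$$\Xi_t+\frac{\sigma^2}{2\Xi_y^2}\Xi_{yy}=\mathfrak b(t,\Xi)+\Sigma(t,\Xi)\,\Xi_y,\qquad\Xi_y(t,0)=-\frac{\sigma^2}{2\Phi(t,g(t))}. \tag{3.19}$$
Regard this as a linear Neumann problem. Its coefficient and right side belong to $\mathsf H^l$, and its boundary datum is Lipschitz in $t$. Schauder theory gives $\Xi\in\mathsf H^{2+l}$ locally up to $y=0$. Thus $g\in C^{1,l/2}_{\rm loc}$ for every $l<1$.

*Step 7: the forward equation.* Let $\varphi$ be smooth with compact support in $\{x<g_i(t),\ t_0<t<T\}$. Apply Itô's formula to $\mathbf 1_{\{\alpha_t=i\}}\int_{-\infty}^{X_t}\varphi(t,x)\,dx$. The singular control does not contribute, and we obtain (3.5) in the sense of distributions.

By (3.18) with $\gamma=1$, we have $\Pi_i\le C(g_i-x)^+$. After flattening the barrier, the $W^{1,2}_r$ estimates show that $\pi_i=-\partial_x\Pi_i$ belongs locally to $\mathsf H^l$ up to the barrier, for all $l<1$. The strong maximum principle and Hopf's lemma give $\pi_i(t,g_i(t))>0$.

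On $(t_0,T)$, the only jumps of $\eta$ are those of size $(X_{t-}-g_j(t))^+$ at switches to a regime $j$. Their compensator gives the second term of (3.6). For the continuous part $\eta^c$, apply Itô's formula to $((r-R_t)^+)^2/(2r)$ and let $r\downarrow0$. This gives
$$\mathbb E[\eta^c_t-\eta^c_s]=\lim_{r\downarrow0}\frac{\sigma^2}{2r}\int_s^t\mathbb P(R_u<r)\,du=\frac{\sigma^2}2\int_s^t\sum_i\pi_i(u,g_i(u))\,du .$$
This proves (3.6), and completes (ii) and (iii).

*Step 8: proof of (iv).* In this case $\lambda=\bar A\,\mathbb Ep$, and
$$m'=(A+\bar A)m-b^2\,\mathbb Ep-N',\qquad(\mathbb Ep)'=-(A+\bar A)\mathbb Ep-(q_1+q_2)m .$$
So $m$ and $\lambda$ are as regular as $N$. In (3.19) we have
$$\Sigma=q_1+(2A-b^2y)y,\qquad w(t,\Xi)=k+\int_0^ys\,\Xi_y(t,s)\,ds,\qquad\Phi(t,g)=k'+Ak+q_1g+q_2m+\lambda .$$

Suppose that, locally, $\Xi\in\mathsf H^l$ and $N\in C^{l/2}$ for some noninteger $l>2$. Steps 6 and 7 give this for $2<l<3$. The coefficient and right side of (3.19) then belong to $\mathsf H^{l-1}$, and the boundary datum belongs to $C^{l/2}$. Hence $\Xi\in\mathsf H^{l+1}$.

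The flattened equation (3.5) has coefficients in $\mathsf H^{l-2}$ near the boundary, so $\Pi\in\mathsf H^l$ there. By (3.6), $N\in C^{(l+1)/2}$. Induction completes the proof. ∎

**Proof of Theorem 3.2.** On any other probability space with the same initial law, the feedback of Theorem 3.1(i) reproduces the same environment. It is then optimal by Lemmas 3.4 and 3.6. So $\mathcal V$, $U$ and $\Gamma$ are well defined.

The restriction of an optimal control to $(t,T]$ satisfies (3.9), and is therefore optimal from $(t,\mu_t)$. Along the optimal flow we obtain
$$W(t,x,i,\mu_t)=w_i(t,x),\qquad\Gamma_i(t,\mu_t)=g_i(t). \tag{3.20}$$
By concatenation, $\mathcal V(t_0,\mu)$ is at most the cost of any control on $[t_0,t]$ plus the value at the law reached at time $t$. Equality holds for the optimal control.

*Step 1: proof of (i).* In view of Lemmas 3.5 and 3.8, it remains to show that $U$ is a linear derivative. Let $\mu$ be an interior point of a segment $[\nu',\nu]$ in $\mathcal P_2$. Put $\mu^\epsilon=\mu+\epsilon(\nu-\nu')$ for small $\epsilon$ of either sign.

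Keep the optimal environment of $(t_0,\mu)$ fixed. Let $(X^\epsilon,\eta^\epsilon,p^\epsilon)$ be given by Lemma 3.6 with initial law $\mu^\epsilon$, and put $v^\epsilon=-bp^\epsilon$. The joint law of these processes and $\alpha$ is affine in $\epsilon$. Itô's formula and (3.12) give
$$\int U(t_0,\cdot,\mu)\,d\mu^\epsilon=\mathbb E\Big[\int_{t_0}^T\big(\tfrac12|v^\epsilon|^2+F^\flat+\lambda X^\epsilon\big)dt+H^\flat+\int k\,d\eta^\epsilon\Big]. \tag{3.21}$$
In this step the derivatives of $F$ and $H$ are evaluated at $(X^\epsilon_t,\alpha_t,\mu_t)$.

The solution of (2.1) under $(v^\epsilon,\eta^\epsilon)$ is $X^\epsilon+e$, where
$$\dot e=Ae+\bar A(\mathbb Ee+\mathbb EX^\epsilon-m),\qquad e_{t_0}=0 .$$
In particular $|e|\le C|\epsilon|$. Since $\mathbb E[\bar Ap^\epsilon]=\lambda+O(\epsilon)$, the product rule for $p^\epsilon e$ yields
$$\mathbb E\Big[\psi e_T+\int\phi e\,dt\Big]=\int\lambda\,(\mathbb EX^\epsilon-m)\,dt+O(\epsilon^2).$$
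Expanding (2.2) to first order and using (3.21), we find
$$\mathcal V(t_0,\mu^\epsilon)\le\mathcal V(t_0,\mu)+\epsilon\int U(t_0,\cdot,\mu)\,d(\nu-\nu')+o(\epsilon).$$

We now use an elementary fact. If $f$ and $a$ are continuous on an interval and
$$f(s+\epsilon)\le f(s)+\epsilon a(s)+o(\epsilon)\quad\text{at every interior }s,\text{ for both signs of }\epsilon, \tag{3.22}$$
then $f'=a$. Indeed, the Dini derivatives of $f-\int a$ show that it is both nonincreasing and nondecreasing. Applied along the segment, this proves (i).

*Step 2: proof of (ii).* Let $d\hat X=\hat b\,dt+\sigma\,dB$ with $\hat b$ square integrable, and let $\hat\mu_t=\mathcal L(\hat X_t,\alpha_t)$. Then
$$\frac d{dt}\mathcal V(t,\hat\mu_t)=\partial_t\mathcal V(t,\hat\mu_t)+\mathbb E\Big[\big(\tfrac{\sigma^2}2W_x+\hat b_tW+\mathcal GU\big)(t,\hat X_t,\alpha_t,\hat\mu_t)\Big]\quad\text{a.e.} \tag{3.23}$$
To see this, express each increment over a partition through the linear derivative, apply Itô's formula to that derivative, and let the mesh tend to zero. The limit is justified because $U,W,W_x$ are continuous and, locally uniformly in the measure, are $O(1+x^2)$, $O(1+|x|)$ and $O(1)$ respectively.

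On a short interval $[t_0,t]$, use $\eta=0$ and the control which is constant in time and equal to $-bW(t_0,X_{t_0-},\alpha_{t_0},\mu)$. Dynamic programming and (3.23) give $\partial_t\mathcal V+\mathbb H\ge0$ at $(t_0,\mu)$.

Suppose now that $\mu$ is carried by $\{x\le\Gamma_i(t_0,\mu)\}$. The optimal control has no initial jump, so $N(t)\to0$ as $t\downarrow t_0$. Integration by parts gives
$$\mathbb E\int_{[t_0,t]}k\,d\eta=\mathbb E[k_{\alpha_t}(t)\eta_t]-\mathbb E\int_{t_0}^t\eta_s\,(k'+\mathcal Gk)\,ds, \tag{3.24}$$
and the last term is $o(t-t_0)$.

Put $\hat X=X+\eta$. From $\hat X_t$ one may pay $\eta_t$ at once, so $\mathcal V(t,\hat\mu_t)\le\mathcal V(t,\mu_t)+\mathbb E[k_{\alpha_t}(t)\eta_t]$. Therefore
$$\mathcal V(t_0,\mu)\ge\int_{t_0}^t\big(\tfrac12\mathbb Ev^2+F\big)ds+\mathcal V(t,\hat\mu_t)+o(t-t_0).$$
By (3.23), $\partial_t\mathcal V+\mathbb H\le0$ at $(t_0,\mu)$. For every other $\mu$, the second entry in (3.7) is zero. This proves (ii).

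*Step 3: proof of (iii).* By (3.20), the optimal process solves (3.8). Conversely, let $(X,\eta)$ be any solution. From (3.10) we have the convexity inequality
$$\mathcal V\big(s,\mathcal L(X',\alpha_s)\big)\ge\mathcal V(s,\mu_s)+\mathbb E\big[W(s,X_s,\alpha_s,\mu_s)(X'-X_s)\big],\qquad X'\in L^2(\mathcal F_s). \tag{3.25}$$

Fix $t<T$ and a partition $(s_n)$ of $[t_0,t]$. On $[s_n,s_{n+1}]$, apply (3.23) to $\hat X_s=X_s+\eta_s-\eta_{s_n}$. Then apply (3.25) at $s_{n+1}$ with $X'=\hat X_{s_{n+1}}$. Apply (3.25) also at $t_0$ with $X'=X_{t_0-}$, and add all these relations.

As the mesh tends to zero, $\hat X_s\to X_s$ in $L^2$ for almost every $s$. By right-continuity, the sum of the terms coming from (3.25) converges to
$$\mathbb E\int_{[t_0,t]}W(s,X_s,\alpha_s,\mu_s)\,d\eta_s=\mathbb E\int_{[t_0,t]}k\,d\eta .$$
By (3.8) and (ii), $\partial_t\mathcal V+\mathbb H=0$ at every $(s,\mu_s)$. We conclude that
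$$\int_{t_0}^t\big(\tfrac12\mathbb Ev^2+F\big)ds+\mathbb E\int_{[t_0,t]}k\,d\eta+\mathcal V(t,\mu_t)\le\mathcal V(t_0,\mu).$$
This control, continued optimally after $t$, is therefore optimal. By uniqueness it agrees with the optimal control on $[t_0,t)$, and $t<T$ was arbitrary. ∎

## 4 Application: inter-bank borrowing and lending with transaction costs

In the model of [10, Section 4], the reserve of a representative bank follows
$$dX_t=\big[a_{\alpha_t}(t)(m(t)-X_t)+b_{\alpha_t}(t)u_t\big]dt+\sigma\,dB_t-c_{\alpha_t}(t)\,d\xi_t,\qquad m(t)=\mathbb EX_t .$$
The borrowing rate $u$ and the nondecreasing process $\xi$ are chosen to minimise
$$\mathbb E\Big[\int_0^T\Big(\tfrac12u^2-\varrho u(m-X)+\tfrac\varepsilon2(m-X)^2\Big)dt+\tfrac\beta2(m(T)-X_T)^2+\int_{[0,T]}\kappa\,d\xi\Big].$$
We allow a transaction at time zero. We assume $\varrho^2<\varepsilon$, which excludes the borderline case $\varrho^2=\varepsilon$ permitted in [10].

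Set $v=u-\varrho(m-X)$ and $d\eta=c\,d\xi$. The problem takes the form (2.1)–(2.2), with
$$\bar A_i=-A_i=a_i+\varrho b_i,\qquad k_i=\frac\kappa{c_i},\qquad F=\frac{\varepsilon-\varrho^2}2\operatorname{Var}X,\qquad H=\frac\beta2\operatorname{Var}X .$$
Here $\phi=(\varepsilon-\varrho^2)(x-\bar\mu)$ and $\psi=\beta(x-\bar\mu)$. For $\beta>0$, conditions (C2)–(C4) hold with $q=\min(\varepsilon-\varrho^2,\beta)$, the problem being translation invariant. Theorems 3.1 and 3.2 give the following result.

**Corollary 4.1.** *Suppose that $\sigma,\beta>0$, that $\varrho^2<\varepsilon$, that $a_i,b_i\in C^1[0,T]$, and that $c_i,\kappa\in C^2[0,T]$ are positive. For every horizon and every square integrable initial reserve, there is exactly one optimal policy. It has the following form.*

*(a) The borrowing rate is*
$$u_t^*=\varrho\,(m(t)-X_t)-b_{\alpha_t}(t)\,w_{\alpha_t}(t,X_t),$$
*where $w$ solves (3.3).*

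*(b) The process $\int c\,d\xi^*$ reflects the reserve at the barrier $g_{\alpha_t}(t)=\Gamma_{\alpha_t}(t,\mu_t)$. During $(0,T)$, lump transactions occur only when the regime changes.*

*(c) The barriers are $C^1$ on $(0,T)$, and the expected outflow of reserves has the continuous positive rate (3.6). With one regime and $C^\infty$ coefficients, both are $C^\infty$ on $(0,T)$.*

*The value function is a classical solution of (3.7).*

**Remark 4.2.** The mean-field monotone follower of [1] has $D=1$, $A=\bar A=b=0$ and $k=Ke^{-\rho t}$, with costs
$$F=\tfrac12e^{-\rho t}\,\mathbb E(X-\theta\,\mathbb EX)^2,\qquad H=k(T)\,\mathbb EX .$$
Thus $\phi=e^{-\rho t}(x-\theta(2-\theta)\bar\mu)$, and (C1)–(C3) hold for every $\theta\in\mathbb R$. In [1] the barrier is shown to be continuous and nonincreasing for $\theta\in(0,2)$. By Theorem 3.1(iv), the barrier of any optimal control is $C^\infty$ on $(0,T)$ for every real $\theta$.

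## 5 Conclusion

For scalar convex problems with linear dynamics and constant volatility, the complementarity condition of the singular maximum principle amounts to reflection at barriers which are $C^1$ inside the time interval. Under (C4), the same policy is the unique solution of a Skorokhod problem attached to a classical solution of the Bellman equation on the Wasserstein space. This determines the optimal policy in the regime-switching inter-bank model when $\varrho^2<\varepsilon$. We have not treated the regularity of the barriers at the two endpoints, their higher regularity when there are several regimes, or common noise.

## Appendix A. Proofs of the auxiliary results

**Proof of Lemma 3.4.** Let $\delta$ denote the difference between the primed and unprimed processes. The product rule and (3.1) give
$$\mathbb E\Big[\psi\,\delta X_T+\int\phi\,\delta X\,dt\Big]=\mathbb E\Big[p_{t_0}\delta X_{t_0-}+\int bp\,\delta v\,dt-\int p\,d\delta\eta\Big].$$
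The directional derivative of the cost is therefore
$$\mathbb E\Big[p_{t_0}\delta X_{t_0-}+\int(v+bp)\,\delta v\,dt+\int(k-p)\,d\delta\eta\Big].$$
Necessity of (3.9) follows by varying $v$ freely, by adding to $\eta$ a unit jump at a stopping time, and by taking $\eta'=0$. The state is affine in the control and the initial value, so (C3) gives (3.10), and hence sufficiency. Under (C4), the terminal cost contributes the additional variance term.

Assume (C4). On a sublevel set of $J$, the quantities $\|v\|_2$ and $\mathbb E\eta_T$ are bounded, and so is $\mathbb E\sup|X|$. Strong convexity, applied between $0$ and $X$, then bounds $\int\operatorname{Var}X_t\,dt+\operatorname{Var}X_T$. By (2.1), $\|\eta_T\|_2$ is bounded. Comparison with the zero control makes these bounds uniform for initial laws in bounded sets.

The admissible triples $(v,\eta,\eta_T)$ form a closed convex subset of $L^2(dt\,d\mathbb P)^2\times L^2(\mathbb P)$. By (3.24), $J$ is continuous on this set, and it is convex. A minimiser therefore exists.

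For two minimisers, (3.10) shows that $\delta v=0$ and that $\delta X$ is deterministic. We treat the two alternatives in (C4) separately.

In the translation invariant case, (2.1) gives $\delta\eta=-\delta X$. The positive part of the deterministic measure $d\delta\eta$ is dominated by $d\eta'$. Removing it from $\eta'$ only translates the state, and strictly lowers the cost unless it is zero. By symmetry, $\delta\eta=0$.

If $H$ is strictly convex, then $\delta X_T=0$. Step 1 of the proof of Theorem 3.1 uses only (3.9), so it shows that both states are reflected processes (3.4) with barriers bounded below. This includes time $T$, because $\psi_x\ge q$. Fix $s_1>t_0$. As with the event $\Omega_0$ in Step 3 of that proof, there is an event of positive probability on which neither state is reflected during $(s_1,T]$; here we use that the two states differ by a constant at time $s_1$. On that event, $d\delta X=(A+\bar A)\delta X\,dt$ on $[s_1,T]$. Since $\delta X$ is deterministic and $\delta X_T=0$, it vanishes on $[s_1,T]$. By right-continuity $\delta X=0$ on $[t_0,T]$, and hence $\delta\eta=0$. ∎

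**Proof of Lemma 3.5.** Let $\hat w$ be continuous, and nondecreasing and Lipschitz in $x$. Let
$$d\hat X_s=\big(A\hat X_s+\bar Am-b^2\hat w_{\alpha_s}(s,\hat X_s)\big)ds+\sigma\,dB_s,\qquad(\hat X_t,\alpha_t)=(x,i),$$
and put $\mathcal E_s=\exp\int_t^sA$. Taking the infimum over stopping times in $[t,T]$, define
$$w_i(t,x)=\inf_\tau\mathbb E\Big[\int_t^\tau\mathcal E_s\,\ell_{\alpha_s}(s,\hat X_s)\,ds+\mathcal E_\tau\big(k_{\alpha_\tau}(\tau)\mathbf 1_{\{\tau<T\}}+(\psi\wedge k)_{\alpha_T}(\hat X_T)\mathbf 1_{\{\tau=T\}}\big)\Big]. \tag{A.1}$$

Since $\hat w$ is nondecreasing, $0<\partial_x\hat X\le e^{T\|A\|_\infty}$. Hence $0\le w_x\le K(T+1)e^{2T\|A\|_\infty}$, whatever $\hat w$ is. If $\hat w$ obeys this bound, then
$$|w_i(t,0)|\le C+C\int_t^T\max_j|\hat w_j(s,0)|\,ds,$$
so the bound $|\hat w_i(t,0)|\le Ce^{C(T-t)}$ is also preserved. For two inputs in this class, Gronwall's lemma gives $\|\delta w(t)\|_*\le C\int_t^T\|\delta\hat w(s)\|_*\,ds$. The map $\hat w\mapsto w$ therefore has a unique fixed point, which we take as $w$.

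To prove (c), use the same Brownian motion for both problems. Couple the chains, independently of $B$, so that they differ with probability at most $C|\delta\mathcal G|$. Compare the payoffs in (A.1) for each stopping time, and apply Gronwall's lemma.

Conditioning on the first switch shows that $w_i$ is the value of a scalar stopping problem, with killing rate $-\zeta_{ii}$ and additional running cost $\sum_{j\ne i}\zeta_{ij}w_j$. In that problem the volatility is a positive constant, the obstacle is $C^1$, and the other data are locally bounded and Lipschitz in $x$. The value of such a problem is continuous, belongs to $W^{1,2}_{r,\rm loc}$ for all $r<\infty$, and solves its variational inequality almost everywhere [3, Chapter 3]. This gives (3.3). Moreover,
$$\partial_tw_i+\tfrac{\sigma^2}2\partial_{xx}w_i=\begin{cases}-(\mathfrak b\,w_x+Aw+\mathcal Gw+\ell)_i,&x<g_i(t),\\ k_i',&x>g_i(t).\end{cases} \tag{A.2}$$
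The right side is locally bounded, so the local estimates in (a) are uniform.

The contact set $\{w_i=k_i\}$ is closed, so $g_i$ is lower semicontinuous. Taking $\tau=T$ in (A.1) gives
$$w_i(t,x)-k_i(t)\le\mathbb E\int_t^T\mathcal E_s\,(\ell+k'+Ak+\mathcal Gk)\,ds .$$
Both $\partial_x\hat X$ and $\ell_x$ are bounded below by positive constants. The right side is therefore negative for $x\le-C$, and $g_i\ge-C$.

For the upper bound, use the notation $z,\mathcal P,\Phi$ of Step 4. For $x\ge0$ we have $z\le C_0$ and $\Phi\ge qx-C$. Let $\delta=(T-t_1)/2$ and $x_1\ge1$. On $[t_1,t_1+\delta]\times[x_1/2,3x_1/2]$, the function
$$\Theta=C_0\big((t-t_1)/\delta+4(x/x_1-1)^2\big)$$
dominates $z$ on the top and the sides, and satisfies $\mathcal P\Theta\le C/\delta$. If $x_1\delta$ is large enough, the maximum principle gives $z\le\Theta$. Hence $z(t_1,x_1)=0$, which proves (b). ∎

**Proof of Lemma 3.6.** The map $Z\mapsto\eta$ in (3.4) is $1$-Lipschitz for the supremum norm, and the barriers are bounded below. Picard iteration and Gronwall's lemma give existence, uniqueness and (3.11).

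Lower semicontinuity of the barriers makes $\eta$ right-continuous. If $X_t<g_{\alpha_t}(t)$, then $\eta$ does not jump at $t$. If in addition $t<T$ is not a switching time, then $\eta$ is constant near $t$. So $d\eta$ is carried by the barrier.

The law of $X_t$ has no atoms for almost every $t$. Indeed, the difference of two independent copies of $X$ is a semimartingale with continuous quadratic variation $2\sigma^2dt$. By the occupation time formula [18, Chapter IV], it spends no time at zero. In particular, $X_t<g_{\alpha_t}(t)$ almost everywhere.

Mollify $w$ in $x$ and apply Itô's formula. The right side of (A.2) is locally bounded and is continuous in $x$ off the barrier, and $w_x$ is continuous. We may therefore pass to the limit.

The singular control contributes nothing, since $w_x=0$ on and above the barrier. This gives the equation for $p$ on $[t_0,T)$. The martingale $M$ is the sum of $\int\sigma w_x\,dB$ and the compensated jumps $w_j-w_i$ at switches. At the terminal time, $p_{T-}=(\psi\wedge k)_{\alpha_T}(X_{T-})=\psi_{\alpha_T}(X_T)$.

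Finally, the drift of $\bar A_{\alpha_t}p_t$ is bounded by $C(1+|X_t|)$. Hence $\mathbb E[\bar Ap_t]$ is Lipschitz. ∎

**Proof of Lemma 3.7.** Put $u_0=0$. For $j\ge1$ put $u_j=4^jr^2$ and $c_j=r+f(u_j)$. Let $n$ be the largest index with $u_n\le\delta$. We may assume $n\ge1$, since otherwise the claim is trivial.

Let $E_j$ be the event that $\hat B\ge-c_l$ on $[u_{l-1},u_l]$ for all $1\le l\le j$. The event in the lemma is contained in $E_n$. Set $a_j=\mathbb E[(\hat B_{u_j}+c_{j+1});E_j]$. The reflection principle and optional stopping give
$$\mathbb P(E_{j+1})\le\frac{a_j}{2^jr},\qquad a_{j+1}=a_j+(c_{j+2}-c_{j+1})\,\mathbb P(E_{j+1}).$$
Since $a_0=c_1$, it follows that
$$\mathbb P(E_n)\le2^{1-n}\prod_{j=1}^n\Big(1+\frac{4f(u_j)}{\sqrt{u_j}}\Big).$$
The product is at most $C2^{n/2}$ if $f(u)=o(\sqrt u)$, and it is bounded if $f(u)=O(u^{3/4})$. It remains to note that $2^{-n}<2r/\sqrt\delta$. ∎

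**Proof of Lemma 3.8.** *A common probability space.* Rescale $[t,T]$ to $[0,1]$ and put $\theta=T-t$. The drift, the running cost and the generator are multiplied by $\theta$, and the volatility by $\sqrt\theta$.

Work on one space carrying $B$, the initial conditions, and independent Poisson clocks of rates $\zeta_{ij}$ which drive the chain. If $\mathsf n$ is the total number of rings, the rates $\theta\zeta_{ij}$ are produced by the density
$$\mathcal D_\theta=\theta^{\mathsf n}\exp\Big(-(\theta-1)\sum_{i\ne j}\zeta_{ij}\Big).$$
We write the singular cost in the form (3.24).

Let $(t_n,\mu^n)\to(t,\mu)$ with $t<T$. It suffices to argue along subsequences. We may thus realise the initial pairs so that they converge almost surely, with $\sup_n|X^n_{0-}|\in L^2$. By Lemma 3.4 and (3.11), all the optimal controls $o_n=(v^n,\eta^n)$ and $o=(v,\eta)$ are bounded by
$$Z^*=C\big(1+\sup_n|X^n_{0-}|+\sup|B|\big).$$
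This variable is independent of the clocks. Hence $(Z^*)^2\sup_\theta(\mathcal D_\theta+|\partial_\theta\mathcal D_\theta|)$ is integrable, the supremum being over any compact subset of $(0,\infty)$.

*Convergence of the optimal controls.* For controls bounded by $Z^*$, the states are bounded by $CZ^*$, and their laws stay in a compact subset of $\mathcal P_2$. By Gronwall's lemma and dominated convergence, the costs $J_n$ converge to $J$ uniformly over such controls. So $\mathcal V(t_n,\mu^n)\to\mathcal V(t,\mu)$, and $(o_n)$ is a minimising sequence for $J$.

By uniqueness, $o_n\to o$ weakly. By (3.10) with its terminal term, the regular controls and the centred states converge strongly. The means converge weakly and have uniformly bounded variation, so they converge strongly too. Thus the states and the singular controls converge in $L^2$, both in time and at the terminal time.

*Continuity of $U$ and its derivatives.* In the original time scale, (3.1) shows that $\lambda$ solves the linear Volterra equation
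$$\lambda(s)=\mathbb E\Big[\bar A_{\alpha_s}(s)\Big(e^{\int_s^TA}\psi+\int_s^Te^{\int_s^rA}\big(\phi+\lambda(r)\big)dr\Big)\Big].$$
Its kernel and forcing term converge, so $\lambda_n\to\lambda$. By Lemma 3.5(c), $w^n\to w$. The uniform bounds in Lemma 3.5(a) then give $w^n_x\to w_x$ locally uniformly, up to and including the initial time. The functions $c^n$ in the definition of $V^n$ converge by (3.12) and dominated convergence. Hence $U,U_x,U_{xx}$ are continuous.

*The time derivative.* For a fixed control bounded by $Z^*$, the state solves a linear equation whose coefficients are $C^1$ in $\theta$, and $|\partial_\theta X|\le CZ^*$. The cost is therefore differentiable in $\theta$. Differentiating $F$ through the law produces
$$\mathbb E\big[\partial_\theta\mathcal D_\theta\,F^\flat+\mathcal D_\theta\,\phi\,\partial_\theta X\big],$$
and similarly for $H$. The remaining terms involve $F$, $\partial_tF$, $v^2$, $\eta$ and the derivatives of $k$ up to order two.

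By dominated convergence, all these terms converge along $(t_n,\mu^n,o_n)$. So $\partial_\theta J$, evaluated at the optimal control, is continuous in $(t,\mu)$. Finally, $\mathcal V$ is at most the cost of the fixed control $o$, with equality at the parameter $\theta$. This gives (3.22), and hence $\partial_t\mathcal V=-\partial_\theta J$ exists and is continuous. ∎
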